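# Universality of quantum Wiener architectures: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns quantum Wiener (qWiener) architectures for reservoir computing, in which continuously measured linear quantum systems feed a classical polynomial readout. Benavoli and Binder showed that these architectures have fading memory and are universal. They embed a classical filter in the position quadratures, stabilise the momentum quadratures by pole placement, and appeal to the Boyd–Chua theorem. We give a proof that uses neither result. Orthonormalising the impulse responses of the classical state variables produces a stable quantum realisation directly, with no controllability assumption. A moment argument shows that independent passive oscillators are already universal. Both conclusions extend to the measured output, with back-action and shot noise included.

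## I. INTRODUCTION

In reservoir computing, a fixed dynamical system transforms an input signal, and only a static readout is fitted to data [1, 2]. A family of reservoirs is universal if it can approximate every filter with fading memory. The classical example is the Wiener architecture, a bank of linear time-invariant (LTI) systems followed by a polynomial [3], whose universality was proved by Boyd and Chua [4].

Quantum reservoir computing replaces the dynamical system with a quantum one [5], for instance a linear network of oscillators [6]. Benavoli and Binder [7] studied the quantum counterpart of the Wiener architecture and identified two obstacles to its universality:

- The commutation relations restrict the matrices of a linear quantum system. Prescribing stable dynamics for the positions can force unstable dynamics on the momenta.
- The readout only sees a measurement record, which contains noise and back-action.

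Their main result is that fading memory and universality survive. Its formal core, [7, Theorem 3], states that every stable, controllable, single-input single-output system of order $n$ can be realised by a stable quantum system with $n$ modes and two fields.

We prove this result, and its consequences, as follows:

- We obtain the realisation theorem from the Gram–Schmidt process and one integration. Positions and momenta then have the same drift matrix, so there is nothing to stabilise (Theorem 1).
- We treat the measurement by linearity, without the quantum Kalman filter (Proposition 1).
- We prove universality directly for a bank of one-mode passive oscillators (Theorem 2). This does not use the realisation theorem, and shows that the active components employed in [7] are unnecessary for universality.

The ingredients are classical and are credited in Section IV. All proofs are in the Appendix.

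## II. BACKGROUND AND PRELIMINARIES

### A. Classical Wiener architecture and fading memory

A matrix is *Hurwitz* if all its eigenvalues have negative real part. A classical Wiener architecture applies a polynomial to the outputs of $d$ LTI systems, each with an impulse response of the form

$$
h(t)=Ce^{At}B,\qquad A\in\mathbb R^{n\times n}\text{ Hurwitz},\quad B\in\mathbb R^{n\times1},\quad C\in\mathbb R^{1\times n}. \tag{1}
$$

As in [7], we omit a feedthrough term, since the input can be passed to the readout. We may assume $B\neq0$, because $h=0$ is obtained with $C=0$.

We use the notion of universality of [4], on which [7] relies. Fix $U_1,U_2>0$. The admissible inputs are the functions $u:\mathbb R\to\mathbb R$ with $|u|\le U_1$ and Lipschitz constant at most $U_2$. The *past* of $u$ at time $t$ is $u_t(\tau)=u(t-\tau)$, $\tau\ge0$.

Let $\mathcal K$ be the set of all pasts, with the topology of uniform convergence on bounded intervals. It is compact and metrisable by the Arzelà–Ascoli theorem. Since pasts are uniformly bounded, each of the weighted norms of [4] induces this same topology.

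**Definition 1.** A *fading-memory filter* is a map $u\mapsto(\Phi(u_t))_{t\in\mathbb R}$ with $\Phi:\mathcal K\to\mathbb R$ continuous.

We will use the Stone–Weierstrass theorem [8, Theorem 7.32]: an algebra of continuous real functions on a compact metric space is uniformly dense if it contains the constants and separates points.

### B. Quantum systems

#### 1. Linear quantum dynamical systems

Consider $n$ modes with quadratures $\check z=(\check q^\top,\check p^\top)^\top$, coupled to $s$ fields. A quantum state-space (QSS) model is

$$
\begin{aligned}
d\check z&=A^{(r)}\check z\,dt+L^{(r)}(\mathbf u\,dt+d\check w),\\
d\check y&=C^{(r)}\check z\,dt+D^{(r)}(\mathbf u\,dt+d\check w).
\end{aligned}\tag{2}
$$

The field vectors list their $s$ position quadratures first. The quantum Wiener process $\check w$ is centred and Gaussian, with symmetrised covariance $Q\,dt$, where $Q=\frac12I$ in the vacuum. The model is *stable* if $A^{(r)}$ is Hurwitz. It is *physically realisable* [9–11] if

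$$
\begin{gathered}
A^{(r)}J_n+J_nA^{(r)\top}+L^{(r)}J_sL^{(r)\top}=0,\\
J_nL^{(r)}+C^{(r)\top}J_sD^{(r)}=0,\qquad D^{(r)}J_sD^{(r)\top}=J_s,
\end{gathered}
\qquad J_k=\begin{pmatrix}0&I_k\\-I_k&0\end{pmatrix}.
\tag{3}
$$

All our constructions belong to one standard family. Take any real matrices $W\in\mathbb R^{n\times n}$ and $C_1,C_2\in\mathbb R^{s\times n}$. The Hamiltonian $\frac12(\check p^\top W\check q+\check q^\top W^\top\check p)$ and the coupling $(C_1\check q+\iota C_2\check p)/\sqrt2$, where $\iota^2=-1$, give

$$
\begin{gathered}
A^{(r)}=\operatorname{diag}(A_q,A_p),\qquad A_q=W-\tfrac12C_2^\top C_1,\qquad A_p=-W^\top-\tfrac12C_1^\top C_2,\\
L^{(r)}=-\operatorname{diag}(C_2^\top,C_1^\top),\qquad C^{(r)}=\operatorname{diag}(C_1,C_2),\qquad D^{(r)}=I_{2s}.
\end{gathered}\tag{4}
$$

This QSS is always physically realisable. The first condition in (3) reduces to $A_q+A_p^\top+C_2^\top C_1=0$, which holds by (4), and the other two are immediate. It is completely passive if $W=-W^\top$ and $C_1=C_2$. Its impulse response $C^{(r)}e^{A^{(r)}t}L^{(r)}+D^{(r)}\delta(t)$ is

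$$
\mathbf h(t)=\operatorname{diag}\big(-C_1e^{A_qt}C_2^\top,\;-C_2e^{A_pt}C_1^\top\big)+I_{2s}\,\delta(t). \tag{5}
$$

#### 2. Homodyne measurement

We use two standard facts [10, 12].

- **(F1)** The values of one output quadrature at different times commute. Their joint distribution is the law of the homodyne record, with back-action included.
- **(F2)** For a real square-integrable row vector $\kappa(t)$, the observable $\int\kappa\,d\check w$ is centred Gaussian with variance $\int\kappa Q\kappa^\top dt$.

**Definition 2.** A *qWiener architecture* consists of $d$ stable, physically realisable QSS on independent fields, together with a polynomial $f:\mathbb R^d\to\mathbb R$. In block $j$, one input quadrature is driven by $g\,u(t)$ and one output quadrature is measured, with record $Y_j$. The output of the architecture is

$$
o(t)=f(y_1(t),\dots,y_d(t)),\qquad y_j(t)=\frac{Y_j(t)-Y_j(t-\Delta)}{g\Delta}.
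$$

Here $g>0$ is the input gain and $\Delta>0$ is the sampling interval. The experiments of [7] use $g=500$ and $\Delta=0.01$. We take the blocks to have been running since $t=-\infty$; by stability, a finite starting time only adds an exponentially decaying transient.

Let $D_j\delta+h_j$ be the impulse response of block $j$ from its driven to its measured quadrature, and set

$$
\ell_j(v)=D_jv(0)+\int_0^\infty h_j(\tau)v(\tau)\,d\tau,\qquad \ell=(\ell_1,\dots,\ell_d).
$$

We call $f(\ell(u_t))$ the *noise-free output*.

## III. MAIN RESULTS

We first realise an arbitrary impulse response, then account for the measurement, and finally prove universality.

### A. Realisation of an arbitrary impulse response

The pair $(A,B)$ is *controllable* if $(B,AB,\dots,A^{n-1}B)$ has rank $n$. The following lemma is the result of orthonormalising the entries of $e^{At}B$.

**Lemma 1.** Every impulse response (1) can be written as $h(t)=ce^{Ft}b$, where $F$ is a real Hurwitz matrix of size $m\le n$ and

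$$
F+F^\top+bb^\top=0. \tag{6}
$$

If $(A,B)$ is controllable, we can take $F=TAT^{-1}$ and $b=TB$ with $T$ invertible.

**Theorem 1.** Let $h$ be as in (1).

(i) With $F,b,c$ from Lemma 1, the QSS (4) defined by

$$
W=F+\tfrac12bb^\top,\qquad C_1=\begin{pmatrix}-b^\top\\ c\end{pmatrix},\qquad C_2=\begin{pmatrix}-b^\top\\ 0\end{pmatrix}
$$

has $A_q=A_p=F$. It is a stable, physically realisable system with at most $n$ modes and two fields. Its impulse response from the first input component to the second output component is $h$.

(ii) ([7, Theorem 3].) For any $R\in\mathbb R^{1\times n}$, the physically realisable QSS (4) defined by

$$
W=A+\tfrac12BR,\qquad C_1=\begin{pmatrix}R\\ -C\end{pmatrix},\qquad C_2=\begin{pmatrix}B^\top\\ 0\end{pmatrix}
$$

has $A_q=A$, $A_p=Z:=(-A-BR)^\top$ and

$$
\mathbf h(t)=\begin{pmatrix}
-Re^{At}B&0&0&0\\
Ce^{At}B&0&0&0\\
0&0&-B^\top e^{Zt}R^\top&B^\top e^{Zt}C^\top\\
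0&0&0&0
\end{pmatrix}+I_4\,\delta(t).
$$

If $(A,B)$ is controllable, the choice $R=b^\top T$ makes $Z$ similar to $A$, so the QSS is stable.

**Remark 1.** Orthonormality is what the commutation relations ask for. In part (i), the first field drives both $\check q_j$ and $\check p_j$ through the same function $\varphi_j(t)=(e^{Ft}b)_j$, and the second field does not drive $\check q$. Hence $[\check q_j,\check p_k]=\iota\int_0^\infty\varphi_j\varphi_k\,dt$. By (6), $W$ is antisymmetric, so the only active element is the coupling $c\check q/\sqrt2$ to the measured field.

**Remark 2.** Stability of $A$ is a standing assumption in [7], but a Hurwitz $Z$ can be obtained without it. Choose $\sigma\ge0$ such that $A-\sigma I$ is Hurwitz, and apply part (ii) to the controllable pair $(A-\sigma I,B)$. The resulting $R$ makes $(-A-BR)^\top$ similar to $A-2\sigma I$.

### B. Fading memory under continuous measurement

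**Proposition 1.** Consider any qWiener architecture.

(i) The noise-free output $f(\ell(u_t))$ and the expected output $\mathbb E[o(t)]$ are fading-memory filters.

(ii) For every $\varepsilon>0$, one can choose $\Delta$ and $g$ so that

$$
\sup_{u,t}\big(\mathbb E\,|o(t)-f(\ell(u_t))|^2\big)^{1/2}<\varepsilon .
$$

By Theorem 1(i), every classical Wiener architecture is exactly the noise-free output of a qWiener architecture. By Proposition 1(ii), the measured output reproduces it to any mean-square accuracy.

### C. Universality of quantum Wiener architectures

For $k=1,2,\dots$, let $\mathcal O_k$ be the QSS (4) with $n=s=1$, $W=0$ and $C_1=C_2=\sqrt{2k}$. This is a completely passive oscillator with $A_q=A_p=-k$, and a special case of [7, Corollary 1]. We drive and measure the position quadrature of its field. By (5), the impulse response is $\delta(t)-2ke^{-kt}$. Since $k\int_0^\infty e^{-k\tau}d\tau=1$, this gives

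$$
\ell_k(v)=k\int_0^\infty e^{-k\tau}\big(v(0)-2v(\tau)\big)\,d\tau. \tag{7}
$$

**Theorem 2.** For every fading-memory filter $\Phi$ and every $\varepsilon>0$, there are $d$, $f$, $\Delta$ and $g$ such that the qWiener architecture with blocks $\mathcal O_1,\dots,\mathcal O_d$ satisfies

$$
\sup_{u,t}|f(\ell(u_t))-\Phi(u_t)|<\varepsilon
\qquad\text{and}\qquad
\sup_{u,t}\big(\mathbb E\,|o(t)-\Phi(u_t)|^2\big)^{1/2}<\varepsilon .
$$

**Remark 3.** The sequence $\mathcal O_1,\mathcal O_2,\dots$ does not depend on the target. The output $o(t)$ is computed from a single run, with no averaging over repeated experiments.

## IV. CONNECTION TO PREVIOUS WORK

The closest predecessor of [7, Theorem 3] is due to Wang, Nurdin, Zhang and James [13, Theorem 1]. They also embed a classical system in the positions, and they assume that $(-A,B)$ is stabilisable in order to make the momenta stable. In [7], stabilisability is deduced from controllability by pole placement. Both works keep the given coordinates and then design a stabilising coupling. Theorem 1(i) changes coordinates first, which removes both the design step and its hypothesis. The one-mode Example 1 of [13] already has equal drifts for the two quadratures.

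Lemma 1 is the input-normal form of linear systems theory [14], and orthonormal filters go back to Wiener's Laguerre networks [3]. Equation (6) is familiar as the realisability condition for passive quantum systems [15], and the associated orthonormal mode functions appear in the theory of quantum memories [16]. In the original coordinates our choice is $R=B^\top P^{-1}$, where $P=\int_0^\infty e^{At}BB^\top e^{A^\top t}dt$. This is the Gramian feedback of Bass's method [17]. Our contribution is to observe that this normal form gives the quantum realisation theorem at once.

The Stone–Weierstrass strategy of Theorem 2 is that of Boyd and Chua [4]. It has been applied to diagonal linear reservoirs in discrete time [18], to exponential filters in continuous time [19, Proposition 5.2], and to Gaussian quantum reservoirs [6]. We apply it directly to the oscillator responses (7), so no classical filter has to be approximated or embedded.

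Ehlers *et al.* [20] prove universality, with rates, for a different passive device: an atom in front of a mirror, in its linear limit. They consider discrete-time targets and readouts built from quadrature moments, and they also integrate the photocurrent over a window. Passive universality is thus known in another model, while Theorem 2 establishes it for the architecture of [7].

## V. WORKED EXAMPLE

The long-memory reservoirs of [7] are built from Padé approximants of a delay. The $[1/2]$ approximant of $e^{-\zeta}$ is $(6-2\zeta)/(\zeta^2+4\zeta+6)$, which is realised by

$$
A=\begin{pmatrix}0&1\\-6&-4\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad C=\begin{pmatrix}6&-2\end{pmatrix}.
$$

The two entries of $e^{At}B$ are orthogonal, with squared norms $1/48$ and $1/8$. Thus $T=\operatorname{diag}(4\sqrt3,2\sqrt2)$ and

$$
F=\begin{pmatrix}0&\sqrt6\\-\sqrt6&-4\end{pmatrix},\qquad b=\begin{pmatrix}0\\2\sqrt2\end{pmatrix},\qquad c=\begin{pmatrix}\frac{\sqrt3}{2}&-\frac1{\sqrt2}\end{pmatrix}.
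$$

Theorem 1(i) gives two modes joined by a beam-splitter interaction of strength $\sqrt6$, with the second mode damped by the input field. Part (ii) gives $R=(0\;\;8)$, and $Z$ then has characteristic polynomial $\zeta^2+4\zeta+6$.

## VI. CONCLUSIONS

We have reproved the realisation, fading-memory and universality results of [7] by elementary arguments. Exact realisation follows from orthonormalisation and needs no controllability assumption. Universality needs only independent passive oscillators.

Like the argument in [7], ours gives no rate of approximation. A natural next step is to bound the number of oscillators, the degree of the readout and the input power required for a given accuracy.

## APPENDIX: PROOFS

**Proof of Lemma 1.** Let $V\subset L^2(0,\infty)$ be the real span of the entries of $x(t)=e^{At}B$, and let $m=\dim V\le n$. Gram–Schmidt gives $T\in\mathbb R^{m\times n}$ such that the entries of $\varphi=Tx$ form an orthonormal basis of $V$. Thus $\int_0^\infty\varphi\varphi^\top dt=I_m$.

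The function $h=Cx$ and the entries of $\varphi'=TAx$ lie in $V$. Hence $h=c\varphi$ and $\varphi'=F\varphi$ for some real $c$ and $F$. With $b=\varphi(0)=TB$, we get $\varphi(t)=e^{Ft}b$. Since $\varphi$ decays exponentially,

$$
F+F^\top=\int_0^\infty(\varphi\varphi^\top)'\,dt=-bb^\top,
\qquad
e^{Ft}=\int_0^\infty\varphi(t+\tau)\varphi(\tau)^\top d\tau\;\xrightarrow[t\to\infty]{}\;0 .
$$

The first identity is (6), and the second shows that $F$ is Hurwitz.

Now let $(A,B)$ be controllable. If $a^\top x\equiv0$, differentiating at $t=0$ gives $a^\top A^kB=0$ for all $k$, so $a=0$. The entries of $x$ are therefore linearly independent. Hence $T$ is invertible, and $(FT-TA)x\equiv0$ gives $F=TAT^{-1}$. ∎

**Proof of Theorem 1.** (i) We have $C_2^\top C_1=C_1^\top C_2=bb^\top$, and $W=-W^\top$ by (6). So (4) gives $A_q=A_p=F$, which is Hurwitz. The $(2,1)$ entry of (5) is $ce^{Ft}b=h(t)$.

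(ii) Here $C_2^\top C_1=BR$, and the stated formulas are (4) and (5). For $R=b^\top T$, equation (6) gives

$$
-A-BR=T^{-1}(-F-bb^\top)T=T^{-1}F^\top T .
$$

Thus $Z$ is similar to $F$, and hence to $A$. ∎

**Proof of Proposition 1.** Let $\rho_0\delta+\rho$ be the row of the impulse response matrix of block $j$ that belongs to its measured quadrature. Solve (2), integrate that output over $[t-\Delta,t]$ and divide by $g\Delta$. By (F1), the record satisfies

$$
y_j(t)=\ell_j(\overline{u_t})+\frac{\xi_j(t)}{g},\qquad \xi_j(t)=\int_{-\infty}^t\kappa(t-t')\,d\check w(t'), \tag{8}
$$

where

$$
\bar v(\tau)=\frac1\Delta\int_0^\Delta v(\tau+r)\,dr,\qquad
\kappa(\tau)=\frac1\Delta\Big(\rho_0\mathbf 1_{[0,\Delta]}(\tau)+\int_{\max(0,\tau-\Delta)}^{\tau}\rho(r)\,dr\Big).
$$

By stability, $\rho$ and $\kappa$ decay exponentially. By (F2) and the independence of the blocks, $\xi(t)=(\xi_1(t),\dots,\xi_d(t))$ is a centred Gaussian vector whose law does not depend on $t$, $u$ or $g$.

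(i) Each $h_j$ is integrable, so $\ell$ is continuous on $\mathcal K$ by dominated convergence. Hence $f\circ\ell$ is continuous. By (8), $\mathbb E[o(t)]=\tilde f(\ell(\overline{u_t}))$, where $\tilde f(a)=\mathbb E f(a+\xi(0)/g)$ is a polynomial. The claim follows because $v\mapsto\bar v$ maps $\mathcal K$ continuously into itself.

(ii) Since $|\bar v-v|\le U_2\Delta$, the error $\eta=(y_1(t),\dots,y_d(t))-\ell(u_t)$ satisfies $|\eta|\le K_1\Delta+|\xi(t)|/g$. Since $\ell(\mathcal K)$ is bounded,

$$
|o(t)-f(\ell(u_t))|\le K_2\big(|\eta|+|\eta|^N\big),\qquad N=\max(1,\deg f).
$$

The constants $K_1,K_2$ do not depend on $u$, $t$, $\Delta$ or $g$. For fixed $\Delta$, all moments of $\xi(t)$ are finite. The right-hand side is therefore arbitrarily small in mean square, uniformly in $u$ and $t$, if we first take $\Delta$ small and then $g$ large. ∎

**Proof of Theorem 2.** The functionals (7) are continuous on $\mathcal K$ by dominated convergence. To see that they separate points, let $v$ be the difference of two pasts on which they all agree, and put $\psi=v(0)-2v$. Substituting $x=e^{-\tau}$ in (7) gives

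$$
\int_0^1x^{k-1}\psi(-\ln x)\,dx=0\qquad\text{for all }k\ge1 .
$$

Polynomials are dense in $L^2(0,1)$, and $\psi$ is bounded and continuous, so $\psi\equiv0$. Then $v(0)=-\psi(0)=0$, and hence $v\equiv0$.

By the Stone–Weierstrass theorem, there are $d$ and a polynomial $f$ such that $\max_{\mathcal K}|f(\ell_1,\dots,\ell_d)-\Phi|<\varepsilon/2$. This gives the first bound. The second follows from Proposition 1(ii), applied with $\varepsilon/2$, and the triangle inequality. ∎
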